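# On the dimension-free accuracy, almost sure rate and weak limits of the ML estimate of a centered $L_p$ ball in $R^k$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $n$ points be drawn uniformly from a centered $L_p$ ball in $R^k$, $k\ge2$, with unknown shape $p\in(0,\infty]$ and radius $r$. Tsai and DasGupta proved that the maximum likelihood (ML), Bayesian and combined estimates are strongly consistent. We show that the fraction $m$ of the ball missed by the ML estimate satisfies $P(nm>t)\le C(1+t)e^{-t}$, with one constant $C$ for all $n,k,p,r$. For fixed $k,p,r$, this probability tends to $(1+t)e^{-t}$, and $\limsup nm/\log\log n=1$ almost surely. We also prove their two conjectures on the joint weak limit of the ML estimate. For an explicit improper prior, the Bayesian estimate obeys a dimension-free bound. For proper priors with two-sided local density bounds, the Bayesian and combined estimates have error $O(\log\log n/n)$ almost surely. If the center is unknown and $p$ is restricted to $[1,\infty]$, the minimax risk in relative symmetric difference is $\min(1,k/n)$ up to absolute constants, and the ML estimate attains this order.

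*Keywords and phrases:* ball, Bayes, dimension-free bound, iterated logarithm, maximum likelihood, strong consistency, weak limit.

## 1. Introduction

A region is often known only through points observed inside it. The habitat of a species is an example in the plane. The set of predictor values on which a regression can be trusted is an example in many dimensions. If the region is only assumed convex, one starts from the convex hull of the sample, whose accuracy deteriorates quickly with the dimension. See Ripley and Rasson (1977), Moore (1984) and the survey of Brunel (2018).

For higher dimensions, Tsai and DasGupta (2004) proposed the two-parameter family
$$B_{p,r}=\{x\in R^k:\|x\|_p\le r\},\qquad 0<p\le\infty,\quad r>0,\quad k\ge2 .$$
The observations $X_1,X_2,\dots$ are independent and uniform on $S=B_{p_0,r_0}$. Their main result is the strong consistency of the ML estimate $\hat S_{mle}$, of a Bayesian estimate, and of a combination of the two. They obtained rates only when one of the two parameters is known. They stated two conjectures on the joint weak limit, and examined an unknown center by simulation.

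With $\lambda$ denoting volume, we measure the error of a set $T$ by
$$m(T)=\frac{\lambda(S\setminus T)}{\lambda(S)},\qquad d(T)=\frac{\lambda(S\triangle T)}{\lambda(S)} .$$
If $\lambda(T)\le\lambda(S)$, as is always the case for $T=\hat S_{mle}$, then
$$1-\lambda(T)/\lambda(S)\le m(T)\le d(T)\le 2m(T).\tag{1}$$

Several general theories bear on this problem. Likelihood theory for discontinuous densities gives the rate $1/n$ and Poisson-type limits in a fixed model with a smoothly moving boundary. See Ibragimov and Has'minskii (1981), Knight (2001), Hirano and Porter (2003), and Chernozhukov and Hong (2004). This theory does not control the dependence on $k$ and $p_0$, and the parametrization by $1/p$ degenerates at the cube. The inequalities of Wong and Shen (1995) and Ghosal et al. (2000) take entropy bounds as input, so they leave the same dependence to be determined.

Distribution-free bounds, such as those of Blumer et al. (1989), involve the Vapnik–Chervonenkis dimension, which here is unbounded in $k$ (Section 4.1). Campi and Garatti (2008) give sharp beta tails for random convex programs, and these apply when $p\ge1$ is known. When $p$ is unknown, the constraints are convex in $(1/p,\log r)$ but the log volume is not. For a known shape in a fixed dimension, Marynych and Molchanov (2022) describe the translates that cover a sample. Henze (2026) obtains the joint limit law and tail bounds for the smallest enclosing Euclidean ball.

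Our main result is that there is an absolute constant $C$ with
$$P\{n\,m(\hat S_{mle})>t\}\le C(1+t)e^{-t}\tag{2}$$
for all $n\ge1$, $t\ge0$, $k\ge2$, $0<p_0\le\infty$ and $r_0>0$. The sample size needed for a given accuracy is therefore bounded over all dimensions and shapes, including the nonconvex balls and the cube. To our knowledge, no bound of order $1/n$ with this uniformity was known. The heart of the proof is Lemma 3, a comparison between arc length and distance along the curve of $L_p$ balls.

We also prove the following.

- For fixed $k,p_0,r_0$, the left side of (2) tends to $(1+t)e^{-t}$, so the dependence on $t$ is sharp. The almost sure rate of $m(\hat S_{mle})$ is $\log\log n/n$, with constant one (Theorem 3 and Corollary 1).
- The Bayesian estimate obeys a dimension-free exponential bound for one explicit improper prior. For proper priors with two-sided local density bounds, the Bayesian and combined estimates have error $O(\log\log n/n)$ almost surely (Corollaries 2 and 3).
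- Both conjectures of Tsai and DasGupta hold, with explicit limit laws (Theorem 3).
- With an unknown center and $p$ restricted to $[1,\infty]$, the ML estimate attains the minimax order $\min(1,k/n)$, with absolute constants (Corollary 4 and Proposition 3).

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We have not tried to optimize them. Constants implied by $O(\cdot)$ and $\asymp$ may depend on $k,p_0,r_0$ and the prior.

## 2. Estimation

We index a ball by $u=1/p\in[0,\infty)$ and by its log volume $a$. Put
$$N_u(x)=\log\|x\|_{1/u},\qquad v(u)=\log\lambda(B_{1/u,1})=\log\frac{2^k\Gamma(1+u)^k}{\Gamma(1+ku)},\qquad g_u=kN_u+v(u).$$
The ball of shape $1/u$ and volume $e^a$ is $S_{u,a}=\{g_u\le a\}$. The true ball is $S=S_{u_0,a_0}$.

Write $x=y^{1/k}\omega$, with the direction $\omega$ on the Euclidean unit sphere. Then $d\lambda=dy\,d\sigma(\omega)$, where $\sigma$ is surface measure divided by $k$. With $q_u=e^{-g_u}$,
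$$S_{u,a}=\{y^{1/k}\omega:\ 0\le y\le e^aq_u(\omega)\}.\tag{3}$$
Thus $q_u$ is a probability density with respect to $\sigma$. Denote its law by $Q_u$ and the expectation by $E_u$. If $X$ is uniform on $S_{u,a}$, its direction has law $Q_u$, and $a-g_u(X)$ is an independent standard exponential variable.

Theorems 1 and 2 use only this structure. By a *star family* we mean the sets (3) built from positive probability densities $q_u$, with $u$ in an interval. We require $q_u(\omega)$ to be jointly continuous, and locally Lipschitz in $u$ uniformly in $\omega$. For such a family define
$$\tau(u,u')=\frac12\int|q_u-q_{u'}|\,d\sigma,\qquad J(u)=\int|\partial_uq_u|\,d\sigma,\qquad \ell(u,u')=\frac12\Big|\int_u^{u'}J(t)\,dt\Big| .$$
So $\tau$ is total variation distance, $\ell$ is the corresponding arc length, and $\tau\le\ell$. From (3),
$$\lambda(S_{u,a}\cap S_{u',a'})=\int\min(e^aq_u,e^{a'}q_{u'})\,d\sigma .\tag{4}$$
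In particular, $m(S_{u,a})\ge\tau(u_0,u)$ when $a\le a_0$. If an interval $I$ has $\ell$-length at most $\delta$, then
$$\int\Big(\sup_{u\in I}q_u-\inf_{u\in I}q_u\Big)d\sigma\le2\delta.\tag{5}$$

The three estimates of Tsai and DasGupta are as follows.

- The ML estimate $\hat S_{mle}=S_{\hat u,\hat a}=B_{\hat p,\hat r}$ is a ball of least volume containing the sample. Thus $\hat u$ minimizes $\max_ig_u(X_i)$, and $\hat a$ is the minimum.
- The Bayesian estimate $\hat S_{bayes}$ is a ball $T$ minimizing the posterior mean of $\lambda(T\triangle S_{u,a})$.
- The combined estimate $\hat S_{comb}$ has volume $\lambda_{med}$, a posterior median of the volume. Among the balls with this volume, its pair $(p,r)$ is nearest to $(\hat p,\hat r)$ in Euclidean distance.

Our results hold for any choice of the minimizers.

For $u>0$ let $w_j=|x_j|^{1/u}/\sum_i|x_i|^{1/u}$ and $H_u=-\sum_jw_j\log w_j$. Let $\psi$ be the digamma function. We use the bounds $\psi'(x)\ge1/x$ for $x>0$ and $\psi'(x)\le1/(x-1)$ for $x>1$.

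**Proposition 1.** *The $L_p$ balls form a star family. For $u>0$,*
$$\partial_u\log q_u=-v'(u)-kH_u=k(E_uH_u-H_u),\tag{6}$$
$$\frac{k(k-1)u}{1+ku}\le-v'(u)=k\{\psi(1+ku)-\psi(1+u)\}\le2k^2u.\tag{7}$$
*With probability one, the ML estimate exists and $\hat p<\infty$.*

*Proof.* Differentiation gives $\partial_uN_u=H_u\in[0,\log k]$. This yields the Lipschitz property and, since $\int\partial_uq_u\,d\sigma=0$, also (6). The mean value theorem and $\psi'(1)=\pi^2/6$ give (7).

If no coordinate of $x$ vanishes, the arithmetic-geometric mean inequality and Stirling's formula give $g_u(x)\ge\sum_j\log|x_j|+\frac{k-1}2\log u+O(1)$ as $u\to\infty$. Hence $\hat u$ exists. If $x$ has a unique coordinate of largest modulus, then as $u\downarrow0$,
$$N_u(x)-N_0(x)=O(e^{-y/u})\ \text{ for some }y=y(x)>0,\qquad v(0)-v(u)\sim\frac{\pi^2k(k-1)}{12}u^2.\tag{8}$$
So $g_u(X_i)<g_0(X_i)$ for all $i\le n$ when $u>0$ is small, and $\hat u>0$. □

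We use a standard representation; see Schechtman and Zinn (1990). The law $Q_u$ is that of the direction of a vector $Y$ with independent coordinates of density proportional to $\exp(-|y|^{1/u})$. For $u=0$ the coordinates are uniform on $[-1,1]$. For $u>0$ the variables $G_j=|Y_j|^{1/u}$ are Gamma$(u)$, and $w=G/T$ is independent of $T=\sum_jG_j$.

**Proposition 2.** *For the $L_p$ balls, $J$ is continuous and positive on $(0,\infty)$, and*
$$J(u)\le\min\Big\{4k^2u,\ \sqrt{\frac{k}{u(1+u)}}\Big\}.$$

*Proof.* By (6), $J(u)=kE_u|H_u-E_uH_u|$. This is continuous and positive, and it is at most $2kE_uH_u\le4k^2u$.

For the second bound put $b=\psi(u+1)+1$ and $F_j=G_j(\log G_j-b)$. Gamma integrals give $EF_j=-u$ and $EF_j^2=u(u+1)\psi'(u+2)+u^3/(u+1)$. Hence $\operatorname{Var}F_j\le u/(u+1)$. Since $\sum_jF_j=T(\log T-b)-TH_u$, conditioning on $T$ gives
$$ku(ku+1)\operatorname{Var}H_u=ET^2\operatorname{Var}H_u\le\operatorname{Var}\sum_jF_j\le\frac{ku}{u+1}.$$
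Now use $J(u)^2\le k^2\operatorname{Var}H_u$. □

## 3. Rates of strong consistency of the estimates

The two general theorems of this section share one condition: for some $0<\gamma\le1$,
$$1-\tau(u_0,u)\le e^{-\gamma\ell(u_0,u)}\quad\text{for all }u.\tag{A}$$
It says that the curve of shapes moves steadily away from the true shape. We will show that the $L_p$ balls satisfy (A) with an absolute constant $\gamma$.

### 3.1. Rate of the ML estimate

Let $\mathcal E_n(t)$ be the event that $X_1,\dots,X_n$ all lie in some $S_{u,a}$ with $a\le a_0$ and $m(S_{u,a})>t/n$.

**Theorem 1.** *If a star family satisfies (A), then for all $n\ge1$ and $t\ge0$,*
$$P(\mathcal E_n(t))\le130\,\gamma^{-1}(1+t)e^{-t}.$$

The proof uses bracketing and peeling, as in Wong and Shen (1995). The sets are nested in $a$, so only the shape needs to be discretized. This is why the factor in front of $e^{-t}$ is linear.

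*Proof.* We may assume $a_0=0$, $t<n$ and $n\ge2$. Call $(u,a)$ *bad* if $a\le0$ and $m(S_{u,a})>t/n$. Put
$$I_0=\{u:n\gamma\ell(u_0,u)\le t\},\qquad I_j=\{u:t+j-1<n\gamma\ell(u_0,u)\le t+j\}\quad(j\ge1),$$
and $\alpha_j=\exp\{-(t+(j-1)_+)/n\}$. By (4) and (A), a bad pair with $u\in I_j$ has $\lambda(S\cap S_{u,a})\le\alpha_j$.

Cut $I_j$ into intervals of $\ell$-length at most $\alpha_j/(2n)$. At most $(2+4t)/(\gamma\alpha_0)$ intervals are needed for $j=0$, and at most $6/(\gamma\alpha_j)$ for $j\ge1$.

Fix one such interval that carries a bad pair. Let $\bar q$ be the supremum of $q_u$ over it, and let $b\le1$ be the supremum of $e^a$ over its bad pairs. All the corresponding sets lie in $T=\{y^{1/k}\omega:0\le y\le b\bar q(\omega)\}$. For each of these bad pairs,
$$b\bar q\le e^aq_u+(b-e^a)q_u+(\bar q-q_u).$$
Using (5) and letting $e^a\to b$, we get $\lambda(S\cap T)\le\alpha_j(1+1/n)$. So $T$ contains the sample with probability at most $e\alpha_j^n$. Summing over all the intervals,
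$$P(\mathcal E_n(t))\le\frac e\gamma\Big\{(2+4t)\alpha_0^{n-1}+6\sum_{j\ge1}\alpha_j^{n-1}\Big\}\le\frac{e^2}\gamma\Big\{2+4t+\frac6{1-e^{-1/2}}\Big\}e^{-t}.$$
This implies the assertion. □

We verify (A) in three lemmas. For probability measures $P,Q$, let $\Delta(P,Q)=-\log\{1-\mathrm{TV}(P,Q)\}$. For the $L_p$ balls in dimension $k$ we write $\tau_k$ for $\tau$, and $\Delta_k=-\log(1-\tau_k)$.

**Lemma 1.** *For all $P,Q$ and $j\ge1$, $\Delta(P^{\otimes j},Q^{\otimes j})\ge c\sqrt j\,\Delta(P,Q)$.*

*Proof.* Let $\tau=\mathrm{TV}(P,Q)$ and $\Delta=\Delta(P,Q)$. The Hellinger affinity is multiplicative, and for any two laws it lies between $1-\mathrm{TV}$ and $(1-\mathrm{TV}^2)^{1/2}$. Hence
$$\Delta(P^{\otimes j},Q^{\otimes j})\ge-\tfrac j2\log(1-\tau^2).$$
If $\tau\ge1/2$, then $\log(1+\tau)\le0.6\Delta$, so the right side is at least $j\Delta/5$.

Let $\tau<1/2$, so that $\Delta\le2\tau$. If $\sqrt j\,\tau\ge1$, the right side is at least $j\tau^2/2\ge\sqrt j\,\tau/2$. Otherwise we use Theorem 1 of Kontorovich (2024), which gives
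$$\mathrm{TV}(P^{\otimes j},Q^{\otimes j})\ge c\min(1,\sqrt j\,\tau).$$
That theorem is stated for finite sample spaces. The general case follows by recording only whether each observation lies in a set attaining $\tau$. □

**Lemma 2.** *Let $0\le u<u'$.*

(i) *If $ku'\le2$, then $\tau_k(u,u')\ge ck^2(u'^2-u^2)$.*

(ii) *If $u'>1$, then $\Delta_2(u,u')\ge c\Lambda$, where $\Lambda=\log\{(1+u')/(1+u)\}$.*

*Proof.* (i) Let $y_1,\dots,y_{k-1}$ be the values of $\log(\|x\|_\infty/|x_j|)$ at the non-maximal coordinates, listed by index. Under $Q_0$ they are independent standard exponentials. The event $A=\{\min_jy_j\ge24/k\}$ has $Q_0(A)\ge e^{-24}$.

For $0<t\le2/k$ put $W=\sum_je^{-y_j/t}$. Then
$$\frac{q_t}{q_0}=e^{v(0)-v(t)}(1+W)^{-kt},\qquad H_t=\log(1+W)+\frac{\sum_j(y_j/t)e^{-y_j/t}}{1+W}.$$
Since $1+z\le2e^{z/2}$, both $W$ and $H_t$ are at most $\bar W=2\sum_je^{-y_j/(2t)}$. By lack of memory,
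$$E_0(\bar W\mid A)\le4e^{-6}(k-1)t\le(k-1)t/100\le0.02 .$$
Also $1-2W\le(1+W)^{-kt}\le1$, and (7) gives $-v'(t)\ge k(k-1)t/3$. By (6),
$$\frac d{dt}Q_t(A)=e^{v(0)-v(t)}Q_0(A)\,E_0\big[(1+W)^{-kt}(-v'(t)-kH_t)\,\big|\,A\big]\ge e^{-24}\Big(\frac{0.96}3-0.01\Big)k(k-1)t .$$
Integrating from $u$ to $u'$ proves (i).

(ii) Let $k=2$ and $Z=\log|x_1/x_2|$. Under $Q_t$, $t>0$, the variable $Z$ is distributed as $t\log(G_1/G_2)$. Its density $f_t$ is therefore proportional to $\cosh(z/2t)^{-2t}$, and is symmetric and unimodal. We have
$$E_tZ^2=2t^2\psi'(t)\le2(1+t),\qquad f_t\le(4\pi t)^{-1/2}.\tag{9}$$
The second bound follows from $\cosh s\le e^{s^2/2}$, which bounds the normalizing integral from below. Also $E_0Z^2=2$.

Take $z_0^2=(1+u)e^{\Lambda/3}$. By (9) and Chebyshev's inequality,
$$1-\tau_2(u,u')\le Q_u(|Z|>z_0)+Q_{u'}(|Z|\le z_0)\le\frac{2(1+u)}{z_0^2}+\frac{z_0}{\sqrt{1+u'}}=3e^{-\Lambda/3}.$$
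It remains to show that $\tau_2(u,u')\ge c\min(1,\Lambda)$.

We have $H_t=\log2-\varphi(Z/2t)$, where $\varphi(s)=s\tanh s-\log\cosh s$. Since $\varphi'(s)=s/\cosh^2s$, the function $\varphi$ increases with $|s|$ and is at most $s^2/2$. By (6), (7) and the duplication formula for $\psi$,
$$\partial_t\log q_t=2\varphi(Z/2t)-\{\psi(t+1)-\psi(t+\tfrac12)\}\le\frac{Z^2}{4t^2}-\frac1{2(t+1)}.\tag{10}$$
Let $u''=\max(u,u'/2)\ge1/2$ and $A=\{Z^2\le u''/3\}$. The score in (10) has mean zero and increases with $|Z|$. Hence $Q_t(A)$ is nonincreasing in $t$.

For $t\ge u''$, the right side of (10) is at most $-1/(12t)$ on $A$. So $Q_{u'}(A)\le(u''/u')^{1/12}Q_{u''}(A)$. By unimodality and (9),
$$Q_{u''}(A)\ge\tfrac16Q_{u''}(Z^2\le12u'')\ge\tfrac1{12}.$$
Consequently
$$\tau_2(u,u')\ge Q_{u''}(A)-Q_{u'}(A)\ge\tfrac1{12}\{1-(u''/u')^{1/12}\}\ge c\min(1,\Lambda),$$
because $\log(u'/u'')\ge\min(\log2,\Lambda)$. □

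**Lemma 3.** *There is an absolute constant $\gamma\in(0,1]$ such that $\Delta_k(u,u')\ge\gamma\,\ell(u,u')$ for all $k\ge2$ and $0\le u<u'$. Hence the $L_p$ balls satisfy (A) with this $\gamma$, for every $k$ and $u_0$.*

*Proof.* Let $2\le b\le k$, and select $\lfloor k/b\rfloor$ disjoint blocks of $b$ coordinates of $Y$. The directions of the blocks are functions of the direction of $Y$. They are independent, and each has the $b$-dimensional law $Q_u$. By Lemma 1,
$$\Delta_k(u,u')\ge c\sqrt{k/b}\;\Delta_b(u,u').\tag{11}$$
We choose the block size according to $u'$. In each case the bound on $\ell$ comes from Proposition 2.

*Case 1: $u'\le2/k$.* Here $\ell\le k^2(u'^2-u^2)$, and Lemma 2(i) applies directly.

*Case 2: $2/k<u'\le1$.* Take $b=\lfloor2/u'\rfloor$, so that $2\le b<k$ and $1\le bu'\le2$. Lemma 2(i) gives $\Delta_b\ge c(u'-u)/u'$. By (11), $\Delta_k\ge c\sqrt{k/u'}\,(u'-u)$. On the other hand,
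$$\ell\le\sqrt k\,(\sqrt{u'}-\sqrt u)\le\sqrt{k/u'}\,(u'-u).$$

*Case 3: $u'>1$.* Take $b=2$. By (11) and Lemma 2(ii), $\Delta_k\ge c\sqrt k\,\Lambda$. If $u\ge1/2$, then $\int_u^{u'}\{t(1+t)\}^{-1/2}dt\le\sqrt3\Lambda$. If $u<1/2$, this integral is at most $\sqrt2+\sqrt3\Lambda$, and $\Lambda\ge\log(4/3)$. In both situations $\ell\le C\sqrt k\,\Lambda$. □

**Corollary 1.** (a) *Inequality (2) holds. In particular, $E\,d(\hat S_{mle})\le C/n$ for all $n,k,p_0,r_0$.*

(b) *Fix $k,p_0,r_0$ and put $\epsilon_n=\log\log n/n$. With probability one,*
$$\limsup_{n\to\infty}\frac{m(\hat S_{mle})}{\epsilon_n}=\limsup_{n\to\infty}\frac{1-\lambda(\hat S_{mle})/\lambda(S)}{\epsilon_n}=1 .$$

(c) *Let $e_n=|\hat p-p_0|+|\hat r-r_0|$ if $p_0<\infty$, and $e_n=\hat p^{-2}+|\hat r-r_0|$ if $p_0=\infty$. Then $e_n=O_P(1/n)$, and $e_n=O(\epsilon_n)$ almost surely.*

*Proof.* Part (a) follows from Theorem 1, Lemma 3 and (1).

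For (b), fix $\rho>1$ and put $n_j=\lfloor\rho^j\rfloor$. By Theorem 1 and the Borel–Cantelli lemma, only finitely many of the events $\mathcal E_{n_j}(\rho\log\log n_j)$ occur. For $n_j\le n\le n_{j+1}$, the ML estimate contains the first $n_j$ points. Hence $\limsup m(\hat S_{mle})/\epsilon_n\le\rho^2$, and we let $\rho\downarrow1$.

For the lower bound, the variables $U_i=1-\exp\{g_{u_0}(X_i)-a_0\}$ are independent and uniform on $(0,1)$. Comparing with the smallest covering ball of the true shape gives $1-\lambda(\hat S_{mle})/\lambda(S)\ge\min_{i\le n}U_i$. It is classical that $\limsup\epsilon_n^{-1}\min_{i\le n}U_i=1$ almost surely; see Robbins and Siegmund (1972). Now use (1).

For (c), it follows from (1), (4) and (A) that both $a_0-\hat a$ and $\gamma\ell(u_0,\hat u)$ are at most $-\log\{1-m(\hat S_{mle})\}$. By Proposition 2, Lemma 2(i) and (7), as $u\to u_0$,
$$\ell(u_0,u)\asymp|v(u)-v(u_0)|\asymp\begin{cases}|u-u_0|,&u_0>0,\\ u^2,&u_0=0.\end{cases}\tag{12}$$
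Since $k\log\hat r=\hat a-v(\hat u)$, the claim follows from (a) and (b). □

### 3.2. Rate of the Bayesian estimate

Let $\Pi$ be a prior on $(u,a)$, possibly improper. Let $R_n$ be the posterior mean of $d(S_{u,a})$, with $R_n=\infty$ if the posterior is not defined. Integrate the triangle inequality against the posterior, and use the minimizing properties of $\hat S_{bayes}$ and of a median. This gives
$$d(\hat S_{bayes})\le2R_n,\qquad|\lambda_{med}/\lambda(S)-1|\le2R_n.\tag{13}$$

**Theorem 2.** *Let a star family satisfy (A). Suppose that, for some $M\ge2$ and $\kappa>0$,*

(i) $\Pi\{\ell(u_0,u)\le\delta,\ |a-a_0|\le\delta\}\le M\delta^{\kappa+1}$ *for all $\delta>0$;*

(ii) $\Pi\{\ell(u_0,u)\le\delta',\ 0\le a-a_0\le\delta\}\ge(\delta')^\kappa\delta/M$ *for $0<\delta'\le\delta\le1/M$.*

*Then there is $C_*$, depending only on $\gamma,M,\kappa$, such that for $N\ge M$ and $1\le t\le N/4$,*
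$$P\Big\{\max_{N\le n\le2N}R_n>C_*t/N\Big\}\le C_*e^{-t}.$$

**Remark 1.** If a proper prior satisfies (i) for small $\delta$, it satisfies (i) for all $\delta$ after $M$ is enlarged. The proof follows the usual treatment of the numerator and denominator of a posterior, as in Ibragimov and Has'minskii (1981).

*Proof.* Take $a_0=0$ and write $\ell=\ell(u_0,u)$, $d=d(S_{u,a})$. Let $N\le n\le2N$. The likelihood ratio is $L_n=e^{-na}\mathbf 1\{X_1,\dots,X_n\in S_{u,a}\}$. The constant $C_*$ may change from line to line.

*Step 1: the denominator.* Let $\delta'=e^{-t}/N$. By (5), the intersection of the sets $S_{u,0}$ with $\ell\le\delta'$ misses a part of $S$ of volume at most $4\delta'$. It therefore contains $X_1,\dots,X_{2N}$ except with probability $8e^{-t}$. In that case, (ii) with $\delta=1/N$ gives
$$\int L_n\,d\Pi\ge e^{-2}M^{-1}N^{-\kappa-1}e^{-\kappa t}.\tag{14}$$

*Step 2: sets with $a\le0$.* By Theorem 1, $P(\mathcal E_N(2t))\le C_*e^{-t}$. Off this event, every pair with $a\le0$ and $L_n>0$ has $m\le2t/N\le1/2$. Hence it has $d\le4t/N$.

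*Step 3: sets with $a>0$.* Put $y=\max(a,\gamma\ell)$. Comparison with $S_{u,0}$ gives
$$d\le2\ell+e^a-1\le(3/\gamma)ye^y.$$
Let $j_0=\lceil4(\kappa+1)t\rceil$. On $\{y\le j_0/N\}$ we then have $d\le C_*t/N$.

For the remaining pairs, note that $L_n\le L_N$. By (4) and (A),
$$EL_N=\Big(\int\min(e^{-a}q_{u_0},q_u)\,d\sigma\Big)^N\le e^{-Ny}.$$
Apply (i) to the shells $j<Ny\le j+1$:
$$E\int_{a>0,\ y>j_0/N}d\,L_N\,d\Pi\le C_*\sum_{j\ge j_0}\Big(\frac{j+1}N\Big)^{\kappa+2}e^{(j+1)/N-j}\le C_*N^{-\kappa-2}e^{-(\kappa+1)t}.$$
By Markov's inequality, the integral is at most $C_*N^{-\kappa-2}e^{-\kappa t}$ except with probability $e^{-t}$.

*Step 4: conclusion.* Work off the three exceptional events, none of which depends on $n$. On the pairs retained in Step 2, and on $\{a>0,\ y\le j_0/N\}$, both $\ell$ and $|a|$ are bounded. So these pairs contribute a finite amount to $\int L_n\,d\Pi$, by (i). The other pairs do so almost surely, by the shell estimate without the factor $d$. Thus the posterior is proper. Dividing the bound of Step 3 by (14) gives $R_n\le C_*t/N+C_*/N$. □

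For the $L_p$ balls, let $\Pi_k$ be the improper prior $\frac12J(u)\,du\,da$. It is uniform in arc length and log volume, and depends only on $k$.

Call a proper prior *regular at the truth* if, near $(1/p_0,r_0)$, the pair $(u,r)$ has a density lying between two positive multiples of $u^\nu$ for some $\nu>-1$. When $p_0<\infty$, this just says that the density of $(p,r)$ is bounded away from $0$ and $\infty$ near $(p_0,r_0)$.

**Corollary 2.** (a) *Use the prior $\Pi_k$. For all $k,p_0,r_0$ and $1\le t\le n/4$, with probability at least $1-Ce^{-t}$ the posterior is proper and $d(\hat S_{bayes})\le2R_n\le Ct/n$.*

(b) *If the prior is regular at the truth, then $R_n$ and $d(\hat S_{bayes})$ are $O_P(1/n)$, and are $O(\epsilon_n)$ almost surely.*

*Proof.* By Lemma 2(ii), $\ell(u_0,u)\ge\tau_k(u_0,u)\ge\tau_2(u_0,u)\to1$ as $u\to\infty$. So $\Pi_k$ satisfies (i) and (ii) with $M=4$ and $\kappa=1$. Part (a) follows from Theorem 2, Lemma 3 and (13).

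By (12) and Remark 1, a regular prior satisfies (i) and (ii). The exponent is $\kappa=1$ if $u_0>0$, and $\kappa=(\nu+1)/2$ if $u_0=0$. This gives the bound in probability. For the almost sure bound, take $N=2^j$ and $t=2\log j$ in Theorem 2 and apply the Borel–Cantelli lemma. □

**Remark 2.** Tsai and DasGupta require a finite prior mean of the volume, which is not needed here. On the other hand, their consistency theorem needs only local positivity of the prior. Our rate uses two-sided bounds, and at $p_0=\infty$ these exclude priors with exponential tails in $p$.

### 3.3. Rate of the combined estimate

Let $\hat S_{dil}=B_{\hat p,r^*}$ be the dilate of the ML estimate with volume $\lambda_{med}$. The simulations of Tsai and DasGupta suggest that $\hat S_{comb}$ is close to this ball.

**Corollary 3.** (a) *Use the prior $\Pi_k$. For all $k,p_0,r_0$ and $1\le t\le n/4$, we have $d(\hat S_{dil})\le Ct/n$ with probability at least $1-Ce^{-t}$.*

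(b) *If the prior is regular at the truth, then $d(\hat S_{comb})=O(\epsilon_n)$ almost surely.*

*Proof.* The balls $\hat S_{dil}$ and $\hat S_{mle}$ are nested, so (13) gives $d(\hat S_{dil})\le2d(\hat S_{mle})+2R_n$. Part (a) follows from Corollaries 1 and 2.

In (b), the same corollaries give $r^*-\hat r=O(\epsilon_n)$. The pair $(\hat p,r^*)$ competes in the definition of $\hat S_{comb}$. Hence the parameters of $\hat S_{comb}$ are within $O(\epsilon_n)$ of $(\hat p,\hat r)$.

Choose $0<p_1<p_0$ and $r_1>r_0$. Both pairs eventually lie in $\{p_1\le p<\infty,\ r\le r_1\}$. There the volume $r^ke^{v(1/p)}$ has bounded partial derivatives, by (7). The balls are nested in each parameter separately, so $(p,r)\mapsto B_{p,r}$ is Lipschitz there for the symmetric difference distance. Now apply Corollary 1(b). □

## 4. Discussion

We first compare (2) with distribution-free bounds. We then determine the weak limits, which show that the tail in (2) has the right form. Finally we treat an unknown center.

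### 4.1. Comparison with distribution-free bounds

Although the family has two parameters, its Vapnik–Chervonenkis dimension is unbounded in $k$. To see this, list the subsets of $\{1,\dots,h\}$ as $A_p$, $p=1,\dots,2^h$. The integer matrix $(j^p)_{p,j\le2^h}$ is invertible. So there are integers $n_{ij}$ such that $\sum_jn_{ij}j^p$ is negative for $i\in A_p$ and positive otherwise.

Take an integer $M>\max|n_{ij}|$. Let $x_i$ have $M+n_{ij}$ coordinates equal to $j$ for each $j$, and pad with zeros to a common dimension. If $r^p=M\sum_jj^p$, then $x_i\in B_{p,r}$ exactly when $i\in A_p$. Hence (2) does not follow from a bound in terms of this dimension.

No estimate improves on the order $1/n$ uniformly. Take two concentric balls of the same shape with volume ratio $1-1/(2n)$. The two laws of the sample are within $1/2$ in total variation. So under one of them, any estimate has $d\ge1/(4n)$ with probability at least $1/4$.

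### 4.2. Convergence in distribution

For $p_0<\infty$, put $\bar H=\psi(1+k/p_0)-\psi(1+1/p_0)$. Tsai and DasGupta conjectured that $n(\hat p-p_0,\hat r-r_0)$ has a nondegenerate limit in the half plane $\{(x,y):y\le-r_0\bar Hx/p_0^2\}$. For $p_0=\infty$, they conjectured that $(\sqrt n/\hat p,\ n(\hat r-r_0))$ has a nondegenerate limit in the fourth quadrant.

When $p_0<\infty$, let $\xi,\xi'$ be independent copies of $k(H_{u_0}-\bar H)$ under $Q_{u_0}$, and put $\mu(h,s)=E(s+h\xi)_+$.

**Theorem 3.** *Fix $k,p_0,r_0$.*

(I) *If $p_0<\infty$, then*
$$n(\hat p-p_0,\ \hat r-r_0)\xrightarrow{\mathcal D}\big(-p_0^2\zeta,\ r_0(\bar H\zeta-\eta/k)\big),$$
*where $(\zeta,\eta)$ has, on $R\times(0,\infty)$, the density*
$$f(h,s)=e^{-\mu(h,s)}\,E\big[(\xi'-\xi)\,\mathbf 1\{\xi<0<\xi',\ s+h\xi>0,\ s+h\xi'>0\}\big].\tag{15}$$

(II) *If $p_0=\infty$, then, with $G,G'$ independent standard exponentials,*
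$$\Big(\frac{\sqrt n}{\hat p},\ n(\hat r-r_0)\Big)\xrightarrow{\mathcal D}\Big(\sqrt{\frac{12\,G'}{\pi^2k(k-1)}},\ -\frac{r_0G}k\Big).$$

*In both cases, $P\{n\,m(\hat S_{mle})>t\}\to(1+t)e^{-t}$ for every $t\ge0$.*

**Remark 3.** Once tightness is available, part (I) follows the known route through a Poisson linear program; see Knight (2001) and Chernozhukov and Hong (2004). The gamma law has counterparts in Campi and Garatti (2008) and Henze (2026). Part (II) needs a different argument, because the constraints cannot be linearized at $u=0$.

*Proof.* (I) Let $G_i=a_0-g_{u_0}(X_i)$ and $\xi_i=\partial_ug_u(X_i)|_{u=u_0}$. These variables are all independent, the $G_i$ are standard exponential, and the $\xi_i$ are copies of $\xi$. The variable $\xi$ is bounded and has mean zero. It has no atoms, because the entropy is a nonconstant analytic function on the open simplex.

We have $0\le\partial_u^2N_u\le u^{-1}\sum_jw_j\log^2w_j\le k/u$. Hence, uniformly for bounded $h$,
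$$F_n(h):=n\Big\{\max_ig_{u_0+h/n}(X_i)-a_0\Big\}=\max_i(h\xi_i-nG_i)+O(1/n).$$
The points $(nG_i,\xi_i)$ converge to a unit rate Poisson process on $(0,\infty)$ with independent marks distributed as $\xi$. The marks are bounded. So $F_n$ converges in law, uniformly on compact sets, to $F(h)=\max(h\xi-z)$, the maximum being over the Poisson points $(z,\xi)$.

Almost surely $F$ is convex and piecewise linear, has no flat piece, and tends to infinity in both directions. It therefore has a unique minimizer $\zeta$, and $\eta:=-F(\zeta)\ge-F(0)>0$. Almost surely no three lines are concurrent, so exactly two are active at $\zeta$. Their slopes have opposite signs.

By Corollary 1(c), the minimizer $n(\hat u-u_0)$ of $F_n$ is tight. The argmin continuous mapping theorem gives
$$\big(n(\hat u-u_0),\ n(a_0-\hat a)\big)\xrightarrow{\mathcal D}(\zeta,\eta).$$
The delta method, applied to $p=1/u$ and $k\log r=a-v(u)$, gives the stated convergence.

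Two Poisson points $(z,\xi)$, $(z',\xi')$ with $\xi<0<\xi'$ produce the optimum $(h,s)$ exactly when $z=s+h\xi$, $z'=s+h\xi'$, and no other point lies below this line. The last event has probability $e^{-\mu(h,s)}$. The Jacobian of $(z,z')$ with respect to $(h,s)$ has modulus $\xi'-\xi$. Mecke's formula for pairs now gives (15).

By (4), $n\,m(S_{u_0+h/n,\,a_0-s/n})\to\mu(h,s)$ uniformly on compact sets. Hence $n\,m(\hat S_{mle})$ converges in law to $\mu(\zeta,\eta)$. The function $\mu$ is positive for $s>0$ and homogeneous of degree one. The expectation in (15) is homogeneous of degree zero. Polar coordinates then show that $\mu(\zeta,\eta)$ has density $te^{-t}$.

(II) Take $r_0=1$. For $x\in R$ and $y\ge0$, let $T_n(x,y)$ be the ball with $-nk\log r=x$ and $n\{v(0)-v(u)\}=y$. It shrinks as either argument grows, and its volume is $\lambda(S)e^{-(x+y)/n}$. Call $(x,y)$ *feasible* if $T_n(x,y)$ contains the sample. The ML estimate corresponds to a feasible $(\hat x,\hat y)$ that maximizes $x+y$. Let $A_n$ be the largest $x$ with $(x,0)$ feasible, and $B_n$ the largest $y$ with $(0,y)$ feasible.

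Fix $(x,y)$. For an observation $X$, put $G=-kN_0(X)$ and $D=k\{N_u(X)-N_0(X)\}\ge0$. Then $G$ is standard exponential and independent of $D$. By (8), $u=O(n^{-1/2})$ and $nD\to0$ almost surely. Now
$$X\in T_n(x,y)\iff G\ge(D+x/n)_+,\qquad X\in T_n(x,0)\cap T_n(0,y)\iff G\ge\max(D,x/n).$$
The two thresholds differ by $\min(D,|x|/n)$, whose mean is $o(1/n)$ by dominated convergence. Consequently, with probability tending to one,
$$(x,y)\text{ is feasible}\iff x\le A_n\text{ and }y\le B_n.\tag{16}$$
For $x,y\ge0$ we have $T_n(x,y)\subset S$, so the left side has probability $e^{-x-y}$. Hence $(A_n,B_n)\xrightarrow{\mathcal D}(G,G')$.

By Corollary 1(c) and (8), $\hat y$ is tight. Also $-\hat y\le\hat x\le A_n$. Apply (16) simultaneously to a finite grid of mesh $\delta$ in a large rectangle. Rounding $(\hat x,\hat y)$ down to the grid gives $\hat y\le B_n+\delta$. Rounding $(A_n,B_n)$ down gives $\hat x+\hat y\ge A_n+B_n-2\delta$. Therefore $\hat x-A_n$ and $\hat y-B_n$ tend to zero in probability, and (8) yields (II).

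Finally, $P(\hat x\ge0)\to1$, and on this event $m(\hat S_{mle})=1-e^{-(\hat x+\hat y)/n}$. So $n\,m(\hat S_{mle})\xrightarrow{\mathcal D}G+G'$. □

### 4.3. Unknown center of symmetry

The center adds $k$ parameters. We handle them with the following lemma, which says that for translates of a convex body the second moment method is sharp up to a factor $4^k$. Its use of volumes of sections is in the spirit of Rogers and Shephard (1958).

We need the inequality of Berwald (1947): if $h\ge0$ is concave on a convex body $B\subset R^N$, then
$$\Big\{\binom{N+s}{N}\frac1{\lambda(B)}\int_Bh^s\Big\}^{1/s}$$
is nonincreasing in $s>0$.

**Lemma 4.** *Let $D,K,W$ be convex bodies in $R^k$. Let $B$ be the set of $(x_1,\dots,x_n)\in D^n$ whose points all lie in $z+K$ for some $z\in W$. If the denominator below is positive, then*
$$\lambda(B)\le4^k\,\frac{\big\{\int_W\lambda(D\cap(z+K))^n\,dz\big\}^2}{\int_W\int_W\lambda(D\cap(z+K)\cap(z'+K))^n\,dz\,dz'} .$$

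*Proof.* The set $\{(x,z)\in D^n\times W:x_i-z\in K\text{ for all }i\}$ is compact and convex, and $B$ is its projection. Let $f(x)$ be the volume of its section over $x$. By the Brunn–Minkowski inequality, $f^{1/k}$ is concave on $B$. Berwald's inequality with $N=nk$ and exponents $k$ and $2k$ gives
$$\lambda(B)\int_Bf^2\le\frac{\binom{N+k}k^2}{\binom{N+2k}{2k}}\Big(\int_Bf\Big)^2\le\binom{2k}k\Big(\int_Bf\Big)^2 .$$
By Fubini's theorem, $\int f$ and $\int f^2$ are the two integrals in the statement. □

For a convex body $K$ put
$$\chi(z)=\lambda(K\cap(z+K))/\lambda(K),\qquad V_y=\{z:\chi(z)\ge e^{-y}\},\quad y>0.$$
The function $\chi$ is even and log-concave, with $\chi(0)=1$. Hence $V_y$ is a symmetric convex body, and $V_{y'}\subset(y'/y)V_y$ for $y'\ge y$. The usual volume argument gives
$$V_{y'}\text{ is covered by at most }(1+2y'/y)^k\text{ translates of }V_y.\tag{17}$$

**Theorem 4.** *Let $0<\alpha<1$ and $\delta=\alpha(1-\alpha)/100$. Let $S,K\subset R^k$ be any convex bodies with $\lambda(S)=1$ and $\lambda(K)\le1+\delta$, and put*
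$$\mathcal T=\{z:|\lambda(S\cap(z+K))-\alpha|\le\delta\}.$$
*The probability that $n$ independent uniform points of $S$ all lie in $z+K$ for some $z\in\mathcal T$ is at most $(C\alpha^{-3})^k\alpha^{n/2}$.*

*Proof. Step 1: $\mathcal T$ is covered by $(C\alpha^{-3})^k$ translates of $V_\delta$.* If $\alpha\ge3/4$, any $z,z'\in\mathcal T$ satisfy
$$\chi(z-z')\ge\frac{2\alpha-1-2\delta}{1+\delta}\ge e^{-4(1-\alpha)} .$$
So (17) applies with $y'/y=400/\alpha$.

Let $\alpha<3/4$. Choose a maximal set of points $z\in\mathcal T$ such that the sets $S\cap(z+K)$ have pairwise intersections of volume less than $\alpha^2/8$. There are fewer than $j=\lceil4/\alpha\rceil\le5/\alpha$ such points. Otherwise Bonferroni's inequality would give $1\ge j(\alpha-\delta)-j^2\alpha^2/16>2$.

By maximality, $\mathcal T$ is covered by at most $5/\alpha$ translates of $V_{y'}$, where $y'=\log(9/\alpha^2)$. Since $\delta\ge\alpha/400$, (17) completes this step.

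*Step 2: one translate.* Let $W$ be a translate of $V_\delta$ that meets $\mathcal T$. For $z,z'\in W$ we have $\lambda((z+K)\setminus(z'+K))\le2\delta(1+\delta)$. Comparing with a point of $W\cap\mathcal T$ gives
$$\lambda(S\cap(z+K))\le\alpha+4\delta,\qquad\lambda(S\cap(z+K)\cap(z'+K))\ge\alpha-6\delta .$$
Moreover $(\alpha+4\delta)^2/(\alpha-6\delta)\le\alpha e^{(1-\alpha)/2}\le\alpha^{1/2}$. By Lemma 4 with $D=S$, the sample lies in $z+K$ for some $z\in W$ with probability at most $4^k\alpha^{n/2}$. Sum over the translates from Step 1. □

Now let the model consist of all sets $z+B_{p,r}$ with $z\in R^k$, $1\le p\le\infty$ and $r>0$, and let $S$ belong to it. For $n\ge2$, let $\tilde S$ be an ML estimate, that is, a member of least volume containing the sample. It exists almost surely by compactness.

**Corollary 4.** *In this model, for all $k\ge2$, $n\ge2$ and $t\ge0$,*
$$P\{n\,m(\tilde S)>Ck+8t\}\le e^{-t}.$$
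*Hence $E\,d(\tilde S)\le C\min(1,k/n)$. For fixed $S$, $d(\tilde S)=O(\epsilon_n)$ almost surely.*

*Proof.* We may take $S=S_{u_0,0}$. It suffices to prove
$$P\{m(\tilde S)>2\epsilon\}\le C^ke^{-n\epsilon/4}\quad\text{for }8k/n\le\epsilon<1/2.\tag{18}$$

*Step 1: two volumes suffice.* Suppose a member of the model with volume at most $1$ contains the sample and has $m>2\epsilon$. If its volume is at most $1-\epsilon$, dilate it about its center to volume $1-\epsilon$. Otherwise dilate it to volume $1$. We obtain a set $T=z+S_{u,a}$ containing the sample, with $e^a\in\{1-\epsilon,1\}$. Almost surely $0<\lambda(S\cap T)\le1-\epsilon$.

For $j\ge0$ put
$$\alpha_j=\frac{1-\epsilon}{1+\epsilon(e^{j/200}-1)},\qquad\delta_j=\frac{\alpha_j(1-\alpha_j)}{100}.$$
Then $\alpha_j-\alpha_{j+1}=\alpha_{j+1}(1-\alpha_j)(e^{1/200}-1)\le\delta_j$. So $\lambda(S\cap T)\in[\alpha_j-\delta_j,\alpha_j]$ for some $j$.

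*Step 2: few shapes suffice.* The function $z\mapsto\lambda(S\cap(z+S_{u,a}))$ is even and log-concave, so it is largest at $z=0$. By (4),
$$\tau_k(u_0,u)\le1-\lambda(S\cap T)\le2(1-\alpha_j).$$
Since $u,u_0\le1$, we may apply Lemma 2(i) in dimension two. Together with (7), it gives
$$|v(u)-v(u_0)|\le k^2|u^2-u_0^2|\le Ck^2\tau_2(u_0,u)\le Ck^2\tau_k(u_0,u)\le Ck^2(1-\alpha_j).$$
The values $u\in[0,1]$ obeying this bound on $|v(u)-v(u_0)|$ form an interval. Cut it into at most $Ck^2/\alpha_j$ pieces, on each of which $v$ varies by at most $\delta_j/2$.

Let $u^*$ be the left endpoint of the piece containing $u$, and put $K=S_{u^*,a+\delta_j/2}$. Both the exponent $p$ and the radius of $K$ are at least those of $S_{u,a}$. Hence $z+K\supset T$, and the added volume is at most $\delta_j$. Thus $z+K$ is a translate of the kind considered in Theorem 4, with $\alpha=\alpha_j$.

*Step 3: summation.* For each $j$, the body $K$ ranges over a nonrandom list of at most $Ck^2/\alpha_j$ bodies. Since $n\ge16k$, Theorem 4 bounds the total probability by
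$$C^k\sum_j\alpha_j^{n/2-4k}\le C^k\sum_j\alpha_j^{n/4}.$$
Bernoulli's inequality and $n\epsilon\ge4$ give $\alpha_j^{n/4}\le(1-\epsilon)^{n/4}e^{-j/200}$. This proves (18).

The argument covers every member of the model with volume at most $\lambda(S)$ that contains the sample. The almost sure statement therefore follows by blocking, as in Corollary 1(b). □

The factor $k$ is necessary, even when the shape and radius are known.

**Proposition 3.** *Let $K$ be a convex body in $R^k$, $k\ge2$, and let $\hat S$ be any set estimate based on $n$ points. There is a translate $S$ of $K$ under which*
$$P\{d(\hat S)>\min(1,k/n)/2000\}\ge3/4 .$$

*Proof.* Take $\lambda(K)=1$, $y=\min(1,k/n)/100$ and $W=V_y$. Lemma 4 with $D=W+K$ gives $\lambda(B)\le4^k(1-2y)^{-n}\le5^k$.

Let $V'=\{z:1-\chi(z)\le y/20\}$. The function $1-\chi(z)=\frac12\lambda(K\triangle(z+K))$ is subadditive, and $y/2\le1-e^{-y}$. Hence $10V'\subset W$.

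For a given sample, the points $z$ with $\lambda(\hat S\triangle(z+K))\le y/20$ lie in a single translate of $V'$. Average the probability of $\{d(\hat S)\le y/20\}$ over $S=z+K$, with $z$ uniform on $W$. By Fubini's theorem, the average is at most
$$\lambda(B)\,\lambda(V')/\lambda(W)\le5^k10^{-k}\le1/4 .\qquad\square$$

Thus, for convex $L_p$ balls, the minimax risk is of order $1/n$ when the center is known and $\min(1,k/n)$ when it is not. Maximum likelihood attains both orders. Lemma 4 relies on convexity, and we make no claim for an unknown center with $p<1$.
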